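# Hidden Pools: Sharp Asymptotic Limits for Counterfactual Inference in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placebo inference for a single treated unit supposes that the unit, or the date of treatment, was drawn uniformly from a known list. We study what can be learned when neither list is known. The treated unit and period are drawn uniformly from $k$ of the $N$ units and $l$ of the $T$ periods, and these pools may depend arbitrarily on the untreated outcomes. As $k,l\to\infty$ with $\log N\asymp\log T$, the answer depends on one number, $\rho=\lim (kl)^{-1}\log\{\binom Nk\binom Tl\}$. For outcomes and estimators in $[-1,1]$, we find the exact limiting minimax bias. For inference, we characterize the limiting power of all valid confidence sets in nonparametric factor models with independent continuous shocks. It matches that of an oracle who knows the model but must allow the law of the treated shock to lie anywhere in a Kullback–Leibler ball of radius $\rho$. The attaining procedure needs no model and has a finite-sample guarantee, over the assignment, on every fixed panel. In an $n\times n$ panel with $k=l$, oracle intervals are attainable if and only if $k/\log n\to\infty$. The optimal procedures enumerate pools. Under the planted clique conjecture, valid polynomial-time procedures have trivial power on pure noise when $k\le n^{1/2-\gamma}$.

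## 1. Introduction

Abadie and Gardeazabal (2003) measured the cost of terrorism in the Basque Country by comparing it with other Spanish regions. To attach uncertainty to such a comparison, one must say what else could have happened. Perhaps another region could have been affected, or perhaps the conflict could have begun in another year.

Shen, Ding, Sekhon, and Yu (2022), henceforth SDSY, show that this choice matters. Horizontal and vertical regressions often give the same estimate, yet randomness across units and randomness across time lead to different inferences. SDSY advise researchers to decide which source of randomness they believe in.

Often neither is believable as stated. Only some regions were plausible sites of conflict, and only some years were plausible starting dates. The researcher cannot list them, and the reasons they were plausible may be tied to their economic outcomes. We call these regions and years the *hidden pools*, and ask two questions.

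> **Q1:** How much bias is unavoidable when the pools are hidden?
>
> **Q2:** Which confidence statements remain possible?

**Contribution.** We answer both questions with exact constants, in the limit where both pool sizes grow and $\log N\asymp\log T$. The answers depend on $\rho$, the description length of the pools divided by the number of cells they contain.

1. For outcomes and estimators in $[-1,1]$, the minimax bias converges to an explicit function $\beta(\rho)$. It is zero exactly when $\rho=0$. It equals the bias of ignoring the data exactly when $\rho\ge\log2$ (Theorem 1).
2. We construct a quantile forecaster with a finite-sample guarantee on every panel. The law of the counterfactual's rank among the forecast quantiles is within an explicit Kullback–Leibler radius of uniform, and this radius tends to $\rho$ (Theorem 2).
3. No procedure improves on this radius. In every nonparametric factor model with independent continuous shocks, a limiting rejection curve is attainable if and only if it is valid against the Kullback–Leibler ball of radius $\rho$ (Theorem 3).
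4. In an $n\times n$ panel with equal pools, oracle intervals are attainable once the pools are much larger than $\log n$. In polynomial time the threshold is $n^{1/2+o(1)}$, assuming the planted clique conjecture (Theorem 4).

Thus a vanishing share of comparable units and periods can support oracle inference, even though nobody knows which ones they are. All biases and coverage probabilities are averages over the assignment, as in any design-based analysis.

**Organization.** Section 2 sets out the framework and earlier work. Sections 3 and 4 answer Q1 and Q2. Section 5 gives illustrations and Section 6 concludes. Proofs are in the appendices.

**Notation.** A cell is a pair $c=(i,t)$. A $k\times l$ rectangle is a set $R=S\times C$ with $|S|=k$ units and $|C|=l$ periods, not necessarily adjacent. We write $\operatorname{avg}$ for an unweighted average. Let $D(g)=\int g\log g$ for a density $g$ on $(0,1)$, and $D(p)=\sum_jp_j\log(mp_j)$ for a probability vector of length $m$. The divergence between Bernoulli laws is $D(a\|b)$.

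## 2. The Panel Data Framework

Let $Y=[Y_{it}]$ be the $N\times T$ matrix of untreated potential outcomes. As in the design-based analysis of SDSY, one cell $(I,J)$ is treated and all other entries of $Y$ are observed. The target is $Y_{IJ}$. Subtracting it from the observed treated outcome gives the treatment effect.

A *procedure* specifies, for each cell $c$, an estimate $\hat Y_c$ or a confidence set $\mathcal C_c$. It may use the other entries of $Y$ and independent randomization. Order the cells by period, and by unit within each period. A procedure is *sequential* if it uses only cells that precede $c$. Our optimal procedures are sequential, while our lower bounds cover all procedures.

### 2.1 Hidden Pools

Let $\mathcal P(k,l)$ be the convex hull of the uniform distributions on $k\times l$ rectangles.

**Assumption 1.** Given $Y$, the law $\pi$ of $(I,J)$ belongs to $\mathcal P(k,l)$.

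The law $\pi$ is unknown and may depend on all of $Y$, including idiosyncratic shocks. The assumption has two readings.

**I: Design-based.** A probability vector with entries at most $1/k$ is a mixture of uniform laws on $k$-sets. Assumption 1 therefore holds whenever $I$ and $J$ are independent given $Y$, no unit has probability above $1/k$, and no period has probability above $1/l$. In particular, $k$ and $l$ need only be lower bounds on the pool sizes. The three designs of SDSY (random period, random unit, or both) satisfy it with $(k,l)=(1,T)$, $(N,1)$, and $(N,T)$.

**II: Model-based.** Let the treated cell be $(N,T)$ and let $Y$ be random. Suppose its law is invariant under permutations of the rows in an unknown set $S\ni N$, and of the columns in an unknown set $C\ni T$. Shuffle all rows and all columns uniformly at random. By invariance, given the shuffled panel and the images of $S$ and $C$, the treated cell is uniform on the image of $S\times C$. Hence the shuffled data satisfy Assumption 1.

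Define the *selection entropy*
$$\rho_{kl}=\frac1{kl}\log\left\{\binom Nk\binom Tl\right\}.$$
Since $(N/k)^k\le\binom Nk\le(eN/k)^k$,
$$\rho_{kl}=\frac{\log(N/k)}{l}+\frac{\log(T/l)}{k}+O\!\left(\frac1k+\frac1l\right).\tag{1}$$
Selection among units is diluted by the number of eligible periods, and conversely. Our sharpness results use the following regime.

**Assumption 2.** $k,l\to\infty$, $\log N\asymp\log T$, and $\rho_{kl}\to\rho\in[0,\infty]$.

### 2.2 Existing Approaches

Placebo, design-based, and conformal methods compare the treated cell with a known set of units (Abadie, Diamond, and Hainmueller, 2010; Bottmer et al., 2024; Liu and Xu, 2026) or periods (Chernozhukov, Wüthrich, and Zhu, 2021). Chen (2023) uses online learning to bound the risk of synthetic controls on arbitrary bounded panels under random timing. Imbens and Viviano (2023) allow confounding in both directions within a factor model, with restrictions on the confounders in at least one direction.

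Sensitivity analysis permits non-uniform assignment (Rosenbaum, 2002; Firpo and Possebom, 2018). If assignment probabilities may exceed uniform by a factor $\Gamma$, the size of a placebo test may grow by that factor. Here $\Gamma=NT/(kl)$, which can be almost as large as the panel. Conformal methods can also correct for weights that are estimated (Gui, Barber, and Ma, 2023) or lie in a specified class (Gibbs, Cherian, and Candès, 2023).

The closest technical precedents lie outside the panel literature. Chor and Goldreich (1988) showed that two independent weak sources of randomness can replace a uniform one. Online multivalid prediction (Gupta et al., 2022; Bastani et al., 2022) controls coverage over many groups at once, and the square-root dependence of the error on $\rho_{kl}$ is what those methods suggest when the groups are rectangles. Logarithmic and square-root thresholds also occur in submatrix detection (Butucea and Ingster, 2013; Ma and Wu, 2015; Brennan, Bresler, and Huleihel, 2019). We use tools from these literatures. What we add is an exact match between the guarantee available on every panel and the limit faced by every procedure.

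## 3. Point Estimation

> **Q1:** How much bias is unavoidable when the pools are hidden?

In this section $Y\in[-1,1]^{N\times T}$. The minimax bias is
$$\mathcal B_{kl}=\inf_{\hat Y}\ \sup_Y\ \sup_{\pi\in\mathcal P(k,l)}\big|\mathbb E_\pi[\hat Y_{IJ}-Y_{IJ}]\big|,$$
where the infimum is over estimators with values in $[-1,1]$. The estimator $\hat Y=0$ shows that $\mathcal B_{kl}\le1$. Let
$$h(b)=\frac{1+b}2\log(1+b)+\frac{1-b}2\log(1-b),\qquad \beta(r)=\max\{b\in[0,1]:h(b)\le r\}.$$
Then $\beta(r)\sim\sqrt{2r}$ as $r\to0$, and $\beta(r)=1$ exactly when $r\ge\log2$.

### 3.1 Description of the Estimator

Put $r=\rho_{kl}+(\log2)/(kl)$. If $r\ge\log2$, use $\hat Y=0$. Otherwise set $\lambda=\operatorname{artanh}\beta(r)$ and process the cells in order. Let $R_{<c}$ be the cells of $R$ that precede $c$. Summing over $k\times l$ rectangles, compute
$$w_\pm=\sum_{R\ni c}\ \prod_{c'\in R_{<c}}\frac{\exp\{\pm\lambda(Y_{c'}-\hat Y_{c'})\}}{\cosh\lambda}.\tag{2}$$
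The estimate $\hat Y_c$ is $(2\lambda)^{-1}\log(w_+/w_-)$, truncated to $[-1,1]$.

Each candidate pool pushes against the errors already made inside it. This is a form of exponential weighting with specialist experts (Freund et al., 1997).

### 3.2 The Minimax Bias

**Theorem 1.** (i) For all $N,T,k,l$, this estimator has absolute bias at most $\beta\big(\rho_{kl}+(\log2)/(kl)\big)$, for every $Y\in[-1,1]^{N\times T}$ and every $\pi\in\mathcal P(k,l)$.

(ii) Under Assumption 2, $\mathcal B_{kl}\to\beta(\rho)$.

Take $N=T=n$ and $k=l\sim a\log_2n$, so that $\rho=(2\log2)/a$. For $a\le2$, no estimator asymptotically improves on ignoring the data in the worst case. For $a>2$ the data help, and the bias tends to zero as $a$ grows.

The lower bound comes from the following lemma, which also drives our answer to Q2.

**Lemma 1.** Let Assumption 2 hold and let the $\varepsilon_{it}$ be independent and uniform on $(0,1)$. Let $g$ be a density, bounded above and away from zero, with $D(g)<\rho$. Then
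$$\mathbb E\min_{\pi\in\mathcal P(k,l)}\sum_c\left|\pi_c-\frac{g(\varepsilon_c)}{NT}\right|\to0.$$

Hidden pools can therefore imitate an assignment that selects each cell on its own shock alone. Such an assignment leaves no trace in the other cells.

### 3.3 Horizontal and Vertical Ridge Regression

For a cell $c=(i,t)$, let $Y_0$ be $Y$ without row $i$ and column $t$. Let $y_i$ and $y_t$ be that row and column without the entry $c$. SDSY show that horizontal and vertical ridge regression share the estimate $y_i'(Y_0'Y_0+\lambda I)^{-1}Y_0'y_t$. This familiar estimator already handles large pools.

**Proposition 1.** Let $Y\in[-1,1]^{N\times T}$ and $\lambda=\max(N,T)$. Under every $\pi\in\mathcal P(k,l)$, the untruncated ridge estimate has absolute bias at most $3\sqrt{\lambda/(kl)}$.

In a square panel with equal pools, this bound vanishes when $k\gg\sqrt n$. Theorem 1 needs only $k\gg\log n$. Section 4.4 examines the gap.

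## 4. Inference

> **Q2:** Which confidence statements remain possible?

In this section outcomes lie in $(0,1)$. For coverage this is no restriction, since we may first apply a fixed strictly increasing transformation.

### 4.1 A Quantile Forecaster

Fix $m\ge2$. A forecast is a vector $q$ with $0\le q_1\le\dots\le q_{m-1}\le1$, where $q_u$ predicts the $u/m$ quantile. The *rank* of $y$ is $b_q(y)=1+\#\{u:y>q_u\}$. We write $q_c$ for the forecast at cell $c$ and $B_c=b_{q_c}(Y_c)$. For $j=1,\dots,m$, let
$$z_u(j)=1\{j>u\}-1+\frac um,\qquad \kappa_q(j)=\frac1m\sum_{u<m}q_uz_u(j).$$
Both average to zero over $j$, and both are bounded by one in absolute value.

The forecaster tracks rectangles of all sizes. For a $k\times l$ rectangle $R$, set
$$r_{kl}=\rho_{kl}+\frac{(m+3)\log(kl+1)}{kl},\qquad \eta_R=\min\{\tfrac12,\sqrt{r_{kl}}\},\qquad \omega_R=\frac{e^{-kl\rho_{kl}}}{k(k+1)l(l+1)}.$$
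Let $\mathcal T_R$ be the set of probability vectors of length $m$ whose entries are multiples of $1/(kl)$. On reaching cell $c$, form the running products
$$X_{R,p}=\prod_{c'\in R_{<c}}m\,p_{B_{c'}}\quad(p\in\mathcal T_R),\qquad X_R^{*}=\prod_{c'\in R_{<c}}\{1-\eta_R\kappa_{q_{c'}}(B_{c'})\}.$$
Then compute
$$A_j=\sum_{R\ni c}\omega_R\operatorname*{avg}_{p\in\mathcal T_R}X_{R,p}(mp_j-1),\qquad w=\sum_{R\ni c}\omega_R\eta_RX_R^{*}.$$
The forecast $q_c$ is the vector of breakpoints defined by
$$b_{q_c}(y)=\text{the smallest maximizer over }j\text{ of }\ \frac{jy}m-\frac{A_j}w,\qquad y\in(0,1).\tag{3}$$

Each $X_{R,p}$ is a bet that the ranks in $R$ are not uniform. Each $X_R^*$ guards against forecasts that are calibrated but inaccurate. Rule (3) keeps the weighted total of the bets from growing, following the defensive forecasting principle of Vovk, Takemura, and Shafer (2005).

### 4.2 Inferential Properties

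We measure accuracy by the usual quantile score
$$\operatorname{QS}(y,q)=\frac1m\sum_{u<m}(y-q_u)\Big(\frac um-1\{y\le q_u\}\Big).$$
A *$d$-factor benchmark* is an array $L_{it,u}=\sum_{s\le d}x_{isu}v_{tsu}$ with all $|x_{isu}|,|v_{tsu}|\le1$. It may be chosen with full knowledge of $Y$ and $\pi$.

**Theorem 2.** For every $Y\in(0,1)^{N\times T}$, every $k,l$, and every $\pi\in\mathcal P(k,l)$, the forecaster (3) satisfies the following.

(i) The law $p$ of the rank $B_{IJ}$ obeys $D(p)\le r_{kl}$.

(ii) For every $d$-factor benchmark $L$,
$$\mathbb E_\pi\big[\operatorname{QS}(Y_{IJ},q_{IJ})-\operatorname{QS}(Y_{IJ},L_{IJ})\big]\le2(d+1)\sqrt{r_{kl}+1/k+1/l}.$$

Consider the interval $(q_{IJ,u},q_{IJ,v}]$, with nominal miscoverage $\alpha_0=1-(v-u)/m$. By part (i) and the data processing inequality, its true miscoverage $a$ satisfies $D(a\|\alpha_0)\le r_{kl}$. Part (ii) shows that this coverage is not bought with uninformative forecasts. To say more, we need a model in which an oracle can be defined.

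**Assumption 3.** $Y_{it}=f(U_i,V_t,\varepsilon_{it})$. The $U_i$ are i.i.d., the $V_t$ are i.i.d., the $\varepsilon_{it}$ are i.i.d. uniform on $(0,1)$, and the three families are independent. The measurable function $f$ takes values in $(0,1)$ and is continuous and strictly increasing in its last argument. Neither $f$ nor the laws change with $N,T$.

The latent variables may have any dimension, and $f$ need not be smooth in them. Let $F_c$ be the distribution function of $Y_c$ given $(U_i,V_t)$.

**Corollary 1.** Suppose Assumption 3 holds on a nonrandom, unknown $k\times l$ rectangle $R$, whose shocks are independent of the latent variables and the outcomes outside $R$, taken together. If $k,l\to\infty$ and $r_{kl}\to0$, then
$$\operatorname*{avg}_{c\in R}\ \frac1m\sum_{u<m}\mathbb E\left|F_c(q_{c,u})-\frac um\right|\to0.$$
Here $m$ may be fixed or growing, and $R$ may be the whole panel.

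### 4.3 The Attainable Confidence Sets

A sequence of confidence procedures is *valid at level $\alpha\in(0,1)$* if
$$\limsup\ \sup_Y\ \sup_{\pi\in\mathcal P(k,l)}\mathbb P_\pi(Y_{IJ}\notin\mathcal C_{IJ})\le\alpha.$$
Under Assumption 3, we describe the power of a procedure by its *rejection curve*
$$\varphi_{NT}(e)=\operatorname*{avg}_{i,t}\ \mathbb P\{f(U_i,V_t,e)\notin\mathcal C_{it}\},\qquad e\in(0,1).$$
This is the probability, at a typical cell, of excluding the true conditional $e$-quantile of the counterfactual. A measurable $\varphi:(0,1)\to[0,1]$ is *attainable* if $\varphi_{NT}\to\varphi$ in $L^1$ for some valid sequence.

**Theorem 3.** Let Assumptions 2 and 3 hold. A curve $\varphi$ is attainable at level $\alpha$ if and only if
$$\sup\left\{\int\varphi g:\ g\text{ is a density with }D(g)\le\rho\right\}\le\alpha.\tag{4}$$
When (4) holds, $\varphi$ is attained by a sequential, possibly randomized procedure that does not depend on $f$ or the latent laws. Condition (4) remains necessary for procedures that are given $f$ and all the $U_i$ and $V_t$.

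In the limit, then, ignorance of the model and its factors costs nothing. Ignorance of the pools costs exactly a Kullback–Leibler ball of radius $\rho$ around the oracle's predictive law.

For example, consider the oracle interval that leaves out total tail probability $\alpha_0>0$. By (4), it is attainable if and only if
$$\alpha_0\le\alpha\quad\text{and}\quad D(\alpha\|\alpha_0)\ge\rho.\tag{5}$$
There are three regimes:

- If $\rho=0$, the oracle's own level-$\alpha$ interval is attainable.
- If $0<\rho<\infty$, it must be widened by exactly the amount in (5).
- If $\rho=\infty$, every attainable curve satisfies $\varphi\le\alpha$ almost everywhere, so power is trivial.

### 4.4 Computation

Procedures (2) and (3) sum over all candidate pools. We now ask what is possible in polynomial time. In both the procedures and the conjecture below, we allow exact real arithmetic, elementary functions, symmetric eigendecompositions, and uniform random draws.

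**Planted clique conjecture** (cf. Hajek, Wu, and Xu, 2015). Fix $p\in(0,1/2]$ and $\gamma\in(0,1/2)$. Compare the random graph $G(n,p)$ with the same graph after a clique is planted on $\lceil n^{1/2-\gamma}\rceil$ random vertices. For every randomized polynomial-time test, the two acceptance probabilities differ by $o(1)$.

**Theorem 4.** Let $N=T=n$ and $k=l$.

(i) For fixed $m$, there is a polynomial-time sequential forecaster such that, for every $Y\in(0,1)^{n\times n}$, every $\pi\in\mathcal P(k,k)$, and every $u$,
$$\left|\mathbb P_\pi(B_{IJ}\le u)-\frac um\right|\le\frac{2\sqrt{n\log(4mn)}}k.$$
Under Assumption 3, it satisfies the conclusion of Corollary 1 on the whole panel.

(ii) Assume the conjecture, and let $k\le n^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. Suppose a sequence of confidence sets is valid at level $\alpha$ and membership can be decided in polynomial time. Then on the pure noise panel $Y=\varepsilon$, every $L^1$ limit of its rejection curves satisfies $\varphi\le\alpha$ almost everywhere. In the setting of Section 3, every polynomial-time estimator with values in $[-1,1]$ has worst-case bias at least $1-o(1)$.

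For $\log n\ll k\le n^{1/2-\gamma}$, vanishing bias and oracle intervals are statistically possible. Under the conjecture, fast procedures achieve neither.

### 4.5 Discussion

**Remark 1** (Sensitivity analysis). Divergence balls are a standard device for robustness, with a radius chosen by the researcher (e.g., Christensen and Connault, 2023). Russo and Zou (2016) bound selection bias by the information used in selecting. In Theorem 3, both the divergence and its exact radius follow from a statement about assignment. Forecaster (3) does not depend on $(k,l)$, so one run gives guarantees for all pool sizes.

**Remark 2** (Lasting treatments). Sequential procedures never use the treated unit's later outcomes, so they apply directly to the first period of a lasting treatment. For the effect $H$ periods later, take $Y_{i,t+H}$ as the outcome of cell $(i,t)$ and run a separate forecaster on each residue class of $t$ modulo $H+1$. Absent anticipation and spillovers, every input is an observed untreated outcome. Summing the bounds over classes and using convexity gives Theorem 2(i) with radius $(H+1)r_{kl}$. We do not claim this radius is sharp.

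**Remark 3** (Scope). Theorems 1(i) and 2 hold at all sizes, but we prove sharpness only under Assumption 2. In particular, we do not determine the exact limits when one pool stays bounded.

## 5. Illustrations

**A panel on which both placebo tests fail.** Let the outcomes inside a $k\times l$ rectangle exceed all outcomes outside it. Draw the treated cell from this rectangle, and let the treatment have no effect. Ranking the treated outcome within its column gives a $p$-value of at most $k/N$. Ranking it within its row gives at most $l/T$. With $N=T=n$ and $k=l=\lceil\log^2n\rceil$, both tests eventually reject with probability one. For fixed $m$, the intervals of Theorem 2 have coverage error $O(1/\sqrt{\log n})$ on the same panel.

**Magnitudes.** The table evaluates the bound in Theorem 1(i). Its first three rows use the dimensions of the case studies in SDSY, through the first treated period, with pools of about half the units and periods.

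| Panel dimensions | $N$ | $T$ | $k$ | $l$ | $\rho_{kl}$ | Bias bound |
|---|---|---|---|---|---|---|
| Basque Country | 17 | 16 | 8 | 8 | 0.31 | 0.75 |
| California | 39 | 19 | 19 | 9 | 0.21 | 0.63 |
| West Germany | 17 | 31 | 8 | 15 | 0.25 | 0.68 |
| Large panel | 1000 | 1000 | 200 | 200 | 0.025 | 0.22 |
| Large panel | 1000 | 1000 | 50 | 50 | 0.16 | 0.54 |
| Large panel | 1000 | 1000 | 10 | 10 | 1.08 | 1 |

These are worst cases over all panels in $[-1,1]$, and they are large for the classical studies. Theorem 3 instead measures the price on the scale of the shock. A ball of radius $\rho$ around a Gaussian law contains mean shifts of up to $\sqrt{2\rho}$ standard deviations.

## 6. Conclusion

A researcher need not identify the source of randomness in a panel to conduct valid inference. It is enough to bound from below the sizes of the pools from which the unit and date were drawn. In large panels with growing pools and $\log N\asymp\log T$, the selection entropy gives the exact cost of not knowing their members. Under the planted clique conjecture, there is also a wide range of pool sizes in which the data contain the answer but no fast method can extract it.

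## Appendix A. Proofs for Point Estimation

### A.1 Proof of Lemma 1

Write $G_c=g(\varepsilon_c)/(NT)$ and let $\|\cdot\|_1$ be the entrywise norm. If $\nu$ is a nonnegative multiple of an element of $\mathcal P(k,l)$, then
$$\min_\pi\|\pi-G\|_1\le\|\nu-G\|_1+\big|1-\|\nu\|_1\big|\le2\|\nu-G\|_1+\big|1-\|G\|_1\big|.$$
The last term has expectation $o(1)$. It thus suffices to find $\nu$ in the convex cone generated by $\mathcal P(k,l)$ with $\mathbb E\|\nu-G\|_1\to0$.

Passing to subsequences, assume $\log(N/k)/l\to\rho_1$ and $\log(T/l)/k\to\rho_2$ in $[0,\infty]$. By (1), $\rho_1+\rho_2=\rho$. Write $D=D(g)$.

We use one overlap bound twice. If two independent uniform $k$-sets containing a given unit share $x$ further units, then
$$\mathbb P(x=x_0)\le\binom{k-1}{x_0}\Big(\frac{k-1}{N-1}\Big)^{x_0}\le\Big(\frac{k^2}N\Big)^{x_0}.\tag{6}$$
The same holds for periods.

**Case 1: $\max(\rho_1,\rho_2)>D$.** By symmetry, let $\rho_2>D$. Then $k=O(\log T)$, so $k^2/N\to0$. For a $k$-set $S$, put
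$$L_t=\prod_{i\in S}g(\varepsilon_{it}),\qquad\tilde L_t=L_t\,1\{L_t\le T/(2l)\}.$$
The mean $\mathbb E\tilde L_t$ is the probability that $\log L_t\le\log(T/l)-\log2$ when the $k$ shocks have density $g$. It tends to one by the law of large numbers. Also $\operatorname{Var}(\operatorname{avg}_t\tilde L_t)\le1/(2l)\to0$. Hence the event $\Omega_S=\{\sum_t\tilde L_t\ge T/2\}$ has probability tending to one.

On $\Omega_S$, each ratio $\tilde L_t/\sum_s\tilde L_s$ is at most $1/l$. Therefore
$$\nu^S_{it}=1_{\Omega_S}\,1\{i\in S\}\,\tilde L_t/(kT)$$
lies in the cone. Its expected distance from the array $1\{i\in S\}L_t/(kT)$ is $1-\mathbb E[1_{\Omega_S}\operatorname{avg}_t\tilde L_t]\to0$.

Averaging the latter array over $S$ gives $G_{it}Z_{it}$, where
$$Z_{it}=\operatorname*{avg}_{S\ni i}\prod_{j\in S\setminus\{i\}}g(\varepsilon_{jt}).$$
This variable is independent of $\varepsilon_{it}$ and has mean one. By (6), $\mathbb EZ_{it}^2\le\sum_{x\ge0}(k^2\sup g/N)^x\to1$. Thus $\nu=\operatorname{avg}_S\nu^S$ works.

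**Case 2: $\max(\rho_1,\rho_2)\le D$.** Since $D<\rho$, both limits are positive and finite. Hence $k,l=O(\log N)$, $\log N\sim\rho_1l$, and $\log T\sim\rho_2k$. We use a truncated second moment, as in Butucea and Ingster (2013), applied to rectangles through a fixed cell.

For a set $E$ of cells, let $L_E=\prod_{c\in E}g(\varepsilon_c)$. Let $\nu$ be the average, over $k\times l$ rectangles $R$, of $L_R$ times the uniform law on $R$. Then $\nu_c=G_cZ_c$ with $Z_c=\operatorname{avg}_{R\ni c}L_{R\setminus c}$. So $\mathbb E\|\nu-G\|_1=\mathbb E|Z_c-1|$ for any fixed $c$.

Choose $D'\in(D,\rho)$ and put
$$\theta=D'/\rho<1,\qquad K=\max(D',\sup\log g),\qquad\delta=\theta\min(\rho_1,\rho_2)/K.$$
Call a rectangle *wide* if it has at least $\delta k$ rows and $\delta l$ columns. Let $\Omega_R$ be the event that $\log L_{R'\setminus c}\le D'|R'\setminus c|$ for every wide rectangle $R'$ with $c\in R'\subseteq R$.

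When the shocks in $R\setminus c$ have density $g$, Hoeffding's inequality bounds the probability that $\Omega_R$ fails by $2^{k+l}e^{-a(\delta^2kl-1)}$, for a constant $a>0$. This tends to zero. Therefore $\tilde Z=\operatorname{avg}_{R\ni c}L_{R\setminus c}1_{\Omega_R}$ has mean tending to one.

Let $R_1,R_2\ni c$ meet in an $(x+1)\times(y+1)$ rectangle $R'$. Integrating out the shocks in $R_2\setminus R_1$ gives
$$\mathbb E\big[L_{R_1\setminus c}1_{\Omega_{R_1}}L_{R_2\setminus c}\big]=\mathbb E\big[L_{R_1\setminus c}1_{\Omega_{R_1}}L_{R'\setminus c}\big].$$
If $R'$ is wide, this is at most $e^{D'(xy+x+y)}$, and $D'xy\le\theta(\rho_1lx+\rho_2ky)$. Otherwise it is at most $e^{K(xy+x+y)}$, and either $x<\delta k$ or $y<\delta l$. The choice of $\delta$ then gives $Kxy\le\theta(\rho_1lx+\rho_2ky)$. Combining both cases with (6),
$$\mathbb E\tilde Z^2\le\sum_{x,y\ge0}\left(\frac{k^2e^{K+\theta\rho_1l}}N\right)^x\left(\frac{l^2e^{K+\theta\rho_2k}}T\right)^y\to1,$$
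because the two ratios are $N^{\theta-1+o(1)}$ and $T^{\theta-1+o(1)}$. Hence $\mathbb E|\tilde Z-1|\to0$. Finally, $Z_c\ge\tilde Z$ and $\mathbb E(Z_c-\tilde Z)\to0$. ∎

### A.2 Proof of Theorem 1

(i) Assume $r<\log2$, since the claim is otherwise trivial. Let $\Phi$ be the sum of the running products in (2) over all $k\times l$ rectangles and both signs. Initially $\Phi=e^{klr}$.

At cell $c$, write $w_\pm=se^{\pm\lambda y_0}$, so that $y_0$ is the untruncated estimate. The rectangles containing $c$ contribute $2s\cosh(\lambda y_0)$ before the update. Afterwards they contribute
$$2s\cosh\{\lambda(y_0+Y_c-\hat Y_c)\}/\cosh\lambda.$$
If $|y_0|\le1$, this is at most $2s$. If $|y_0|>1$, then $|y_0+Y_c-\hat Y_c|\le|y_0|$. In both cases $\Phi$ does not increase.

After the last cell, every rectangle therefore satisfies
$$\lambda\Big|\operatorname*{avg}_{c\in R}(Y_c-\hat Y_c)\Big|\le r+\log\cosh\lambda=\lambda\beta(r).$$
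The equality uses $h(\tanh\lambda)=\lambda\tanh\lambda-\log\cosh\lambda$. Taking mixtures of rectangles proves (i).

(ii) The upper bound follows from (i) and the continuity of $\beta$. For the lower bound, assume $\rho>0$ and fix $0<b<\beta(\rho)$. Let $Y_c=\operatorname{sign}(\varepsilon_c-1/2)$ and $g_\pm(\varepsilon_c)=1\pm bY_c$, so that $D(g_\pm)=h(b)<\rho$.

For any estimator with values in $[-1,1]$, the estimate $\hat Y_c$ is independent of $Y_c$. With $\mu=\operatorname{avg}_c\mathbb E\hat Y_c$, this gives
$$\mathbb E\operatorname*{avg}_c\ g_\pm(\varepsilon_c)(Y_c-\hat Y_c)=\pm b-\mu.$$
By Lemma 1 and $|Y_c-\hat Y_c|\le2$, both quantities are bounded in absolute value by the worst-case bias plus $o(1)$, uniformly over estimators. One of them has absolute value at least $b$. Let $b\uparrow\beta(\rho)$. ∎

### A.3 Proof of Proposition 1

Let $P=\lambda(\lambda I+YY')^{-1}$, $Q=\lambda(\lambda I+Y'Y)^{-1}$, and $W=PY=YQ$. Then $\|W\|_{\rm op}\le\sqrt\lambda/2$. Also $P_{ii}\ge1/(P^{-1})_{ii}\ge1/2$, and likewise $Q_{tt}\ge1/2$. Direct multiplication gives
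$$\begin{pmatrix}\sqrt\lambda I&Y\\Y'&-\sqrt\lambda I\end{pmatrix}^{-1}=\frac1\lambda\begin{pmatrix}\sqrt\lambda P&W\\W'&-\sqrt\lambda Q\end{pmatrix}.$$

Take the $2\times2$ block of this inverse indexed by unit $i$ and period $t$. Its inverse is a Schur complement. By the same identity applied to $Y_0$, the off-diagonal entry of that complement is the ridge error $e_{it}=Y_{it}-y_i'(Y_0'Y_0+\lambda I)^{-1}Y_0'y_t$. With $a_{it}=P_{ii}Q_{tt}\ge1/4$, inverting the block yields
$$e_{it}=\frac{W_{it}}{a_{it}+W_{it}^2/\lambda}=\frac{W_{it}}{a_{it}}-\frac{W_{it}^3}{\lambda a_{it}(a_{it}+W_{it}^2/\lambda)}.$$

The first matrix on the right is a row and column rescaling of $W$, with operator norm at most $2\sqrt\lambda$. Since $a_{it}+W_{it}^2/\lambda\ge|W_{it}|/\sqrt\lambda$, the entries of the second are bounded by $4W_{it}^2/\sqrt\lambda$. Its absolute row and column sums, and hence its operator norm, are at most $\sqrt\lambda$. Thus $\|e\|_{\rm op}\le3\sqrt\lambda$. The average of $e$ over a $k\times l$ rectangle is at most $\|e\|_{\rm op}/\sqrt{kl}$ in absolute value. ∎

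## Appendix B. Proofs for Inference

We first prove a helper lemma.

**Lemma 2.** Let $\sum_jA_j=0$ and $w>0$. Then (3) defines a forecast $q$, and $A_j\le w\kappa_q(j)$ whenever $j=b_q(y)$ for some $y\in(0,1)$.

*Proof.* The smallest maximizer in (3) is nondecreasing and left-continuous in $y$. It therefore equals $b_q(y)$ on $(0,1)$ for some ordered $q\in[0,1]^{m-1}$. Let
$$\psi(y)=\max_j\{jy/m-A_j/w\},\qquad\tilde\psi(y)=\max_j\{jy/m-\kappa_q(j)\}.$$
We have $\kappa_q(u+1)-\kappa_q(u)=q_u/m$. So line $j$ attains $\tilde\psi$ on $[q_{j-1},q_j]$, where $q_0=0$ and $q_m=1$. Both functions have left derivative $b_q(y)/m$ on $(0,1)$, so $\psi=\tilde\psi+a$ on $[0,1]$ for a constant $a$.

Evaluating at $y=q_j$ gives $\kappa_q(j)\le A_j/w+a$ for every $j$. Averaging over $j$ gives $a\ge0$. If $j=b_q(y)$, then line $j$ attains both maxima at $y$, so $\kappa_q(j)=A_j/w+a\ge A_j/w$. ∎

### B.1 Proof of Theorem 2

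Let $\Phi=\sum_R\omega_R\{\operatorname{avg}_{p\in\mathcal T_R}X_{R,p}+X_R^*\}$. Since $\sum_R\omega_R\le1$, initially $\Phi\le2$. If the rank at the current cell is $j$, then $\Phi$ changes by $A_j-w\kappa_{q_c}(j)$. This is nonpositive by Lemma 2, so $\Phi\le2$ after the last cell.

For a $k\times l$ rectangle, $|\mathcal T_R|\le(kl+1)^{m-1}$ and $2k(k+1)l(l+1)\le(kl+1)^4$. The final products therefore satisfy
$$X_{R,p}\le e^{kl\,r_{kl}},\qquad X_R^*\le e^{kl\,r_{kl}}.\tag{7}$$

(i) Let $p$ be the empirical law of the ranks in $R$. Then $X_{R,p}=e^{kl\,D(p)}$, so $D(p)\le r_{kl}$. Convexity of $D$ extends this to mixtures of rectangles.

(ii) It suffices to treat one rectangle $R$. The $u$th summand of $\operatorname{QS}(y,L)$ is the maximum of $z(y-L_u)$ over $z\in\{u/m-1,\,u/m\}$. Hence
$$\operatorname{QS}(Y_c,q_c)-\operatorname{QS}(Y_c,L_c)\le\kappa_{L_c}(B_c)-\kappa_{q_c}(B_c).\tag{8}$$

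For the second term, use (7) and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. They give
$$-\operatorname{avg}_R\kappa_{q_c}(B_c)\le r_{kl}/\eta_R+\eta_R.$$
This equals $2\sqrt{r_{kl}}$ if $r_{kl}\le1/4$. Otherwise the bound $2\sqrt{r_{kl}}$ is trivial.

For the first term, put $r^+=r_{kl}+1/k+1/l$. Let $R'\subseteq R$ be a $k'\times l'$ rectangle. Since $\binom N{k'}\le2^k\binom Nk$, and likewise for periods, $k'l'r_{k'l'}\le kl\,r^+$. Part (i) and Pinsker's inequality give
$$\Big|\sum_{c\in R'}z_u(B_c)\Big|\le\sqrt{|R'|\,kl\,r^+/2}.$$
The maximum of $\operatorname{avg}_Rx_iv_tz_u(B_{it})$ over $|x_i|,|v_t|\le1$ is attained at sign vectors. These split $R$ into at most four rectangles, so by Cauchy–Schwarz the maximum is at most $\sqrt{2r^+}$. Thus $\operatorname{avg}_R\kappa_{L_c}(B_c)\le d\sqrt{2r^+}$. Substituting both bounds into (8) proves (ii). ∎

### B.2 Proof of Corollary 1

Let $Q_{it,u}=f(U_i,V_t,u/m)$, and fix $\zeta>0$. For each value of the latent variables, $f$ is bounded, monotone, and continuous in its last argument, hence uniformly continuous in it. By dominated convergence, finitely many of the functions $f(\cdot,\cdot,\tau)$ approximate all the others within $\zeta$ in $L^1$. Finite sums of products of bounded functions are dense in $L^1$ of a product measure.

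There is therefore a $d$-factor benchmark with $\mathbb E|L_{c,u}-Q_{c,u}|\le2\zeta$ for all $c\in R$ and all $u$, where $d$ does not depend on $m,k,l$. The score is Lipschitz in the forecast. Applying Theorem 2(ii) and letting $\zeta\downarrow0$ gives
$$\limsup\ \operatorname*{avg}_{c\in R}\ \mathbb E\big[\operatorname{QS}(Y_c,q_c)-\operatorname{QS}(Y_c,Q_c)\big]\le0.\tag{9}$$

The shock $\varepsilon_c$ is independent of the latent variables and $q_c$, taken together. Conditional on these, the $u$th summand of the score difference has mean
$$\Delta_{c,u}=\int_{Q_{c,u}}^{q_{c,u}}\{F_c(y)-u/m\}\,dy\ge0.$$
By (9), the average of $\mathbb E\Delta_{c,u}$ over $c$ and $u$ tends to zero.

Fix a small $\delta>0$. Let $\Gamma_c>0$ be the smallest increment of $f(U_i,V_t,\cdot)$ over the intervals $[j\delta,(j+1)\delta]\subset(0,1)$ with integer $j$. Its law does not depend on $c$ or the panel size. If $|F_c(q_{c,u})-u/m|>3\delta$, the range of integration contains the image of one such interval on which $|F_c-u/m|\ge\delta$. Then $\Delta_{c,u}\ge\delta\Gamma_c$. For any $s>0$, therefore,
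$$\mathbb P\{|F_c(q_{c,u})-u/m|>3\delta\}\le\mathbb P(\Gamma_c<s)+\frac{\mathbb E\Delta_{c,u}}{\delta s}.$$
Average over $c$ and $u$, take the limit, and then let $s\downarrow0$ and $\delta\downarrow0$. ∎

### B.3 Proof of Theorem 3

**Necessity.** Take a valid sequence with $\varphi_{NT}\to\varphi$, and let $g$ be as in Lemma 1. Let $M_c\in[0,1]$ be the probability, over the procedure's randomization, that $Y_c\notin\mathcal C_c$. Validity gives $\sum_c\pi_cM_c\le\alpha+o(1)$ uniformly over $\pi\in\mathcal P(k,l)$.

The shock $\varepsilon_c$ is independent of $(\mathcal C_c,U_i,V_t)$, even if the procedure is given $f$ and the latent variables. By Lemma 1,
$$\int g\varphi_{NT}=\mathbb E\operatorname*{avg}_cg(\varepsilon_c)M_c\le\alpha+o(1).$$
Thus $\int g\varphi\le\alpha$.

Now let $\rho>0$ and let $g$ be any density with $D(g)\le\rho$. Average $g$ over a fine equal partition of $(0,1)$, and mix the result with a small multiple of the uniform density. By convexity, the new density satisfies the conditions of Lemma 1. It can be made arbitrarily close to $g$ in $L^1$, so (4) follows. If $\rho=0$, the ball contains only $g=1$, and (4) holds because the uniform law on all cells belongs to $\mathcal P(k,l)$.

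**Sufficiency.** Take $m=\lceil\sqrt{kl}\rceil$. Then $r_{kl}\to\rho$, and the radius $r_{NT}$ for the whole panel tends to zero. Let $\varphi^{(m)}(j)$ be the average of $\varphi$ over $((j-1)/m,j/m)$. With an independent uniform variable $\xi$, set
$$\mathcal C_c=\{y:\varphi^{(m)}(b_{q_c}(y))<\xi\}.$$

Let $s(r)$ be the supremum in (4) with $r$ in place of $\rho$. A rank law $p$ corresponds to a step density $g$ with $D(g)=D(p)$ and $\int\varphi g=\sum_jp_j\varphi^{(m)}(j)$. By Theorem 2(i), the miscoverage is at most $s(r_{kl})$ for every $Y$ and $\pi$. The function $s$ is nondecreasing and concave, hence continuous on $(0,\infty)$. It is continuous at zero by Pinsker's inequality. Thus $\limsup s(r_{kl})\le s(\rho)\le\alpha$, and the sequence is valid.

It remains to find the limiting curve. By independence of $\varepsilon_c$,
$$\|\varphi_{NT}-\varphi\|_{L^1}\le\operatorname*{avg}_c\mathbb E\big|\varphi^{(m)}(B_c)-\varphi(\varepsilon_c)\big|.\tag{10}$$
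Also $\mathbb E|B_c-\lceil m\varepsilon_c\rceil|\le\sum_u\mathbb E|F_c(q_{c,u})-u/m|$. Corollary 1 on the whole panel therefore gives $\operatorname{avg}_c\mathbb E|B_c/m-\varepsilon_c|\to0$. So the right side of (10) vanishes when $\varphi$ is replaced by any uniformly continuous $\psi:(0,1)\to[0,1]$.

This replacement changes the right side by at most $2\|\varphi-\psi\|_{L^1}+\sqrt{r_{NT}/2}$, by Theorem 2(i) on the whole panel and Pinsker's inequality. Such functions $\psi$ approximate $\varphi$ in $L^1$, so $\varphi_{NT}\to\varphi$. ∎

### B.4 Proof of Theorem 4

(i) We use a matrix exponential potential, a standard device in online matrix prediction (Hazan, Kale, and Shalev-Shwartz, 2012). For $c=(i,t)$, let $E_c$ be the $2n\times2n$ matrix with ones in positions $(i,n+t)$ and $(n+t,i)$ and zeros elsewhere. Put $\eta=\min\{1/2,\sqrt{\log(4mn)/n}\}$. With sums and products over the cells already processed, define
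$$H_u=\sum_c\{\eta z_u(B_c)E_c-\eta^2E_c^2\},\qquad X^*=\prod_c\Big\{1-\frac{\kappa_{q_c}(B_c)}{2n}\Big\},\qquad\Phi=\operatorname*{avg}_u\frac{\operatorname{tr}e^{H_u}}{2n}+X^*.$$

Initially $\Phi=2$. For $|z|\le1$, we have $\exp(\eta zE_c-\eta^2E_c^2)\preceq I+\eta zE_c$. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric $H,H'$. Together these show that a rank $j$ increases $\Phi$ by at most $A_j-w\kappa_q(j)$, where
$$A_j=\operatorname*{avg}_u\frac{\eta z_u(j)\operatorname{tr}(e^{H_u}E_c)}{2n},\qquad w=\frac{X^*}{2n}.$$
These quantities take polynomial time to compute, and $\sum_jA_j=0$. Using them in (3) keeps $\Phi\le2$, by Lemma 2.

At the end, $\sum_cE_c^2=nI$. So the matrix $Z_u=[z_u(B_{it})]$ satisfies $\eta\|Z_u\|_{\rm op}\le\log(4mn)+\eta^2n$. This gives $\|Z_u\|_{\rm op}\le2\sqrt{n\log(4mn)}$ if $\eta<1/2$, and that bound is trivial otherwise. Dividing by $k$ proves the coverage claim.

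As in B.1, $X^*\le2$ gives $-\operatorname{avg}_c\kappa_{q_c}(B_c)\le2/n$. By (8), the average excess score over any $d$-factor benchmark is at most $2d\sqrt{\log(4mn)/n}+2/n$. The proof of Corollary 1 now applies unchanged.

(ii) We adapt the usual reduction from planted clique to a rectangle with one known cell. Fix $p\le1/2$ and consider two laws for a binary $n\times n$ matrix.

- Under $\mathbb P_0$, the entry $(n,n)$ is one and all others are independent Bernoulli$(p)$.
- Under $\mathbb P_{x,y}$, we also set to one the rectangle formed by row $n$, column $n$, and uniformly chosen sets of $x$ further rows and $y$ further columns.

*Reduction.* Let $M=\lfloor pn/2\rfloor$. Take a graph on $2M$ vertices, with or without a planted clique of size $K=\lceil(2M)^{1/2-\gamma/2}\rceil$. Set the corner entry to one, and draw the rest of the last row and column as independent Bernoulli$(p)$ variables. With probability tending to one, each has at least $M$ ones besides the corner.

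Among the first $n-1$ rows, choose at random $M$ that have a one in the last column. Choose $M$ columns in the same way. At their intersections, place the adjacency matrix between the two halves of the graph. Fill the remaining entries with independent Bernoulli$(p)$ variables.

Without a clique, the result is within $o(1)$ of $\mathbb P_0$ in total variation. With a clique, let $x$ and $y$ count its vertices in the two halves. Both exceed $k$ with probability tending to one. Given $x$, $y$, and the last row and column, the planted rows form a uniform $x$-subset of the rows with a one in the last column, and likewise for columns. The same is true under $\mathbb P_{x,y}$.

Up to an event of vanishing probability, the two laws thus differ only in the numbers of ones in the last row and column. For the column, these counts have laws $\operatorname{Bin}(n-1,p)$ and $x+\operatorname{Bin}(n-1-x,p)$. Their total variation distance is $O(K/\sqrt n)=o(1)$, and the row is treated in the same way. By the conjecture, no polynomial-time test distinguishes $\mathbb P_0$ from this mixture of the laws $\mathbb P_{x,y}$.

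*Confidence sets.* Let $g$ be a step density, and choose $p$ with $pg\le1$. Replace each one by a draw from $g$ and each zero by a draw from $(1-pg)/(1-p)$. Shuffle the rows and columns. Test whether the confidence set at the image of the corner excludes the corner's value.

Under $\mathbb P_0$, all other entries are independent uniforms, so this event has probability $\int g\varphi_{nn}$. Under $\mathbb P_{x,y}$ with $x,y\ge k$, Assumption 1 holds by Section 2.1, so the probability is at most $\alpha+o(1)$. Hence $\limsup\int g\varphi_{nn}\le\alpha$ for every step density $g$. Any $L^1$ limit therefore satisfies $\varphi\le\alpha$ almost everywhere.

*Estimators.* Take $p=1/2$. Code ones as $+1$ and zeros as $-1$, or the reverse, and shuffle. Under $\mathbb P_0$, the estimate at the image of the corner has the same mean $\mu_n$ for both codings. Consider the test that accepts with probability $(1+\hat Y)/2$. By the conjecture, the mean of the estimate is $\mu_n+o(1)$ under the planted law as well. There the target is $+1$ under one coding and $-1$ under the other. The worst-case bias is therefore at least $1-o(1)$. ∎
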